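# Global Convergence of the Constrained Natural Power Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constrained natural power iteration normalizes a block of $n$ vectors by the inverse square root of the upper-triangular part of its Gram matrix. Choi proposed it for computing individual eigenvectors of a symmetric matrix and analyzed its fixed points. In this paper we prove that it converges globally, in a number of steps that we bound without any eigenvalue gap assumption. The transient is nearly linear in $n$ and polynomial in $|\lambda_1/\lambda_n|$. When the leading eigenvalues have distinct moduli, we determine exactly which initial matrices converge to the ordered eigenvectors. We also determine the exact rate for almost every initial matrix: it is the larger of $\max_{j\le n}|\lambda_{j+1}/\lambda_j|$ and $|\lambda_1|/(|\lambda_1|+|\lambda_n|)$. Two examples illustrate the results.

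## 1 Introduction

Multiplying a block of vectors repeatedly by a symmetric matrix reveals a dominant invariant subspace. Whether the columns also approach individual eigenvectors depends on how the block is normalized. The natural power iteration [1] uses a symmetric normalizer and leaves a rotation undetermined. Choi [2] made the normalizer triangular in order to remove this rotation. His main theorem concerns fixed points, and does not show that the iterates converge.

More is known for related methods. The orthogonal iteration, which performs a QR factorization at each step, has gap-free guarantees [3] and known entrywise rates [4]. For a triangularized gradient iteration, Gao, Li and Lu [5] proved convergence from almost every start in a bounded region, with a step size exponentially small in $n$ and no global rate. Liao, Su and Kyrillidis [6] bounded the error of parallel deflation, assuming a contracting inner solver, with gap-dependent delays between consecutive vectors. The analyses in [5, 6] proceed one column at a time. None of these results covers Choi's normalizer, and we know of no earlier convergence proof for it.

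In this paper we replace the fixed point analysis by a global convergence theorem, with a polynomial gap-free iteration bound, the exact basin of attraction and the exact rate. The main step bounds the loss of orthogonality of all columns together, summed over the whole trajectory.

## 2 Constrained Natural Power Iteration

Let $C\in\mathbb R^{m\times m}$ be symmetric, with orthonormal eigenvectors $u_i$ and eigenvalues $\lambda_i$, ordered so that $\sigma_i=|\lambda_i|$ is nonincreasing. Fix $2\le n<m$ with $\sigma_n>0$, and write
$$U_1=[u_1\cdots u_n],\qquad \Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n),\qquad \mu_i=\sigma_i^2 .$$
Let $\mathcal U_T[\cdot]$ denote the upper-triangular part of a matrix, diagonal included. The iteration of [2] is
$$W(t+1)=\mathcal N(CW(t)),\qquad \mathcal N(Y)=Y\{\mathcal U_T[Y^\top Y]\}^{-1/2},\tag{1}$$
with the principal square root. The map $\mathcal N$ is defined whenever $Y$ has no zero column, and its output is generally not orthonormal. Omitting $\mathcal U_T$ gives the natural power iteration. We write $\mathring I$ for a diagonal matrix with entries $\pm1$.

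Theorem 2 of [2] asserts that, for distinct moduli and nonsingular $U_1^\top W(0)$, the fixed point of (1) is $U_1\mathring I$. This statement needs two corrections. First, for $C=\operatorname{diag}(3,2,1)$ the start $[u_2\ u_1]$ satisfies the hypothesis and is itself fixed, so a stronger condition on $W(0)$ is needed. Second, a column belonging to a negative eigenvalue changes sign at every step.

To handle the first point, let $\widehat W(0)$ be $W(0)$ with its columns scaled to unit length. Let $\eta$ be the smallest singular value among the leading $k\times k$ blocks of $U_1^\top\widehat W(0)$, $k\le n$. When $\eta>0$, put
$$\ell=\log(3n/\eta).$$
To handle the second, let $J$ be the orthogonal matrix with $Ju_i=-u_i$ if $\lambda_i<0$ and $Ju_i=u_i$ otherwise, and put $|C|=JC$. For a covariance matrix, $J=I$.

The rate will be expressed through
$$\kappa=\frac{\sigma_1}{\sigma_n},\qquad \beta=\frac{\sigma_1}{\sigma_1+\sigma_n},\qquad \theta=\max\Big\{\frac{\sigma_i}{\sigma_j}: j\le n,\ \sigma_i<\sigma_j\Big\},\qquad \rho=\max(\beta,\theta),$$
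where an empty maximum is $0$. Thus $\rho<1$ even when eigenvalues are repeated.

## 3 Global Convergence

**Theorem 1.** *There are absolute constants $a,c$ with the following property. Suppose that $\eta>0$, and put $t_0=c\,\kappa^a n\ell^2$. Then (1) is defined for all $t$, and $J^tW(t)$ converges to a matrix $W_*$ with $W_*^\top W_*=I$ and $|C|W_*=W_*\Sigma$. Moreover:*

*(a) For $t\ge t_0$, regardless of the eigenvalue gaps,*
$$\|W(t)^\top W(t)-I\|_F+\frac{\|\,|C|W(t)-W(t)\Sigma\|_F}{\sigma_1}\le \frac{c\,\kappa^3\sqrt n\,\ell}{t}.$$

*(b) For $t\ge t_0$,*
$$\|J^tW(t)-W_*\|_F\le\frac{c\,\kappa^2n}{\eta(1-\rho)}\Big(\frac{1+\rho}2\Big)^{t-t_0}.$$
*Also $\limsup_t\|J^tW(t)-W_*\|_F^{1/t}\le\rho$.*

*(c) If $\sigma_1>\dots>\sigma_{n+1}$, then $W_*=U_1\mathring I$, and no start with $\eta=0$ has a limit of this form. For Lebesgue-almost every $W(0)$,*
$$\lim_{t\to\infty}\|J^tW(t)-W_*\|_F^{1/t}=\rho .$$

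For a standard Gaussian $W(0)$ we have $\ell=O(\log(m/\delta))$ with probability at least $1-\delta$. Indeed, in each leading block of $U_1^\top W(0)$, the distance from a column to the span of the others is distributed as $|N(0,1)|$. With probability at least $1-\delta$, all these distances exceed $\delta/(2n^2)$ and $\|W(0)\|_F^2\le 2mn/\delta$. The reciprocals of the distances are the row norms of the inverse blocks, so $1/\eta$ is polynomial in $m/\delta$.

We prove the theorem through five lemmas. The notation $x\lesssim y$ means that $x$ is at most an absolute constant times $y$. We write $\omega(X)$ for the Frobenius distance from $X$ to the matrices with orthonormal columns. If $X$ has $k$ columns and $\|X\|_F^2\le k$, its polar decomposition gives
$$\omega(X)^2\le 2(k-\|X\|_*),\tag{2}$$
where $\|X\|_*$ is the sum of the singular values.

The first assertion below is the Bessel property of the auxiliary sequence of the Kaczmarz algorithm [7, 8]. The connection between that sequence and the triangular part of a Gram matrix, which we use in Lemmas 2 and 3, is also known [8].

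**Lemma 1.** *Let $\|v_j\|\le1$ for $j\le k$, and put $\Pi_j=(I-v_1v_1^\top)\cdots(I-v_jv_j^\top)$, $\Pi_0=I$. The matrix with columns $\Pi_{j-1}v_j$ has spectral norm at most $1$. If $\Pi_j'$ is formed in the same way from vectors $v_j'$ with $\|v_j'\|\le1$, then*
$$\|\Pi_k-\Pi_k'\|_F^2\le4\sum_j\|v_j-v_j'\|^2 .$$

*Proof.* The first assertion follows by summing
$$\Pi_{j-1}\Pi_{j-1}^\top-\Pi_j\Pi_j^\top=(2-\|v_j\|^2)(\Pi_{j-1}v_j)(\Pi_{j-1}v_j)^\top .$$
For the second, put $z_j=v_j'-v_j$ and let $\Pi'_{>j}$ be the product of the primed factors after the $j$th. Telescoping gives
$$\Pi_k-\Pi_k'=\sum_j(\Pi_{j-1}v_j)(z_j^\top\Pi'_{>j})+\sum_j(\Pi_{j-1}z_j)(v_j'^\top\Pi'_{>j}).$$
Apply the first assertion to the $v_j$, and to the $v_j'$ in reverse order. Each sum is then a product of a contraction and a matrix whose squared Frobenius norm is at most $\sum_j\|z_j\|^2$. ∎

For $Y=[y_1\cdots y_k]$ with nonzero columns and $k\le m$, write
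$$r_j=\|y_j\|,\quad d_j=r_j^2,\quad \Delta=\operatorname{diag}(r_j),\quad T=\mathcal U_T[Y^\top Y],\quad R=T^{1/2}.$$
Then $R$ is upper triangular with diagonal $\Delta$, and
$$T+T^\top=Y^\top Y+\Delta^2.\tag{3}$$
In particular $\|(T+s)^{-1}\|_2\le 1/s$ for $s>0$. The corresponding scalar integrals and the holomorphic functional calculus give, for $\sigma>0$,
$$R^{-1}=\frac1\pi\int_0^\infty (T+s)^{-1}\frac{ds}{\sqrt s},\qquad (\sigma+R)^{-1}=\frac1\pi\int_0^\infty\frac{s}{s+\sigma^2}(T+s)^{-1}\frac{ds}{\sqrt s}.\tag{4}$$

**Lemma 2.** *Let $\Pi_j(s)$ be the products of Lemma 1 for $v_j=y_j/\sqrt{d_j+s}$.*

*(i) The $j$th column of $Y(T+s)^{-1}$ is $\Pi_{j-1}(s)y_j/(d_j+s)$. Consequently $\|Y(T+s)^{-1}(\Delta^2+s)^{1/2}\|_2\le1$, and every column of $\mathcal N(Y)$ has norm at most $1$.*

*(ii) If $x$ is a row vector, $\sigma>0$ and $\tilde x=\sigma x(\sigma+R)^{-1}$, then*
$$\|x\|^2-\|\tilde x\|^2\ge\sum_j\frac{r_j}{r_j+\sigma}x_j^2 .$$

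*(iii) $\|I-\Delta R^{-1}\|_F^2\le k-\|\mathcal N(Y)\|_F^2$.*

*Proof.* (i) The columns $z_j$ of $Y(T+s)^{-1}$ satisfy $(d_j+s)z_j=(I-\sum_{i<j}z_iy_i^\top)y_j$. By induction, the matrix in parentheses is $\Pi_{j-1}(s)$. The consequences follow from Lemma 1, (4) and $\frac1\pi\int_0^\infty \frac{r_j\,ds}{(d_j+s)\sqrt s}=1$.

(ii) Write $R=H+K$ with $H$ symmetric and $K$ skew. By (3) and (4), $R^{-1}$ has positive definite symmetric part, so $H\succ0$. Also
$$H^2=\tfrac12(T+T^\top)+K^\top K\succeq\tfrac12\Delta^2 .$$
Operator monotonicity of the square root gives $2H\succeq\Delta$. (This is an instance of a known inequality for accretive matrices [9].) Since $x-\tilde x=\tilde xR/\sigma$,
$$\|x\|^2-\|\tilde x\|^2\ge\sum_j\Big[(x_j-\tilde x_j)^2+\frac{r_j}\sigma\tilde x_j^2\Big].$$
Minimizing each term over $\tilde x_j$ proves (ii).

(iii) By (3), $\|\mathcal N(Y)\|_F^2=2\operatorname{tr}(R^\top R^{-1})-\|\Delta R^{-1}\|_F^2$. The matrix $R^\top R^{-1}$ is similar to the orthogonal matrix $(I-K')(I+K')^{-1}$, where $K'=H^{-1/2}KH^{-1/2}$. Its trace is therefore at most $k$. Since $\Delta R^{-1}$ has unit diagonal, its squared norm is $k+\|I-\Delta R^{-1}\|_F^2$. ∎

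Let $h(x)=x-1-\log x\ge0$. We use the elementary bounds $x\le2+2h(x)$ and $(\sqrt x-1)^2\le h(x)$. The next lemma shows that column lengths alone control orthogonality, with a constant independent of the dimensions.

**Lemma 3.** *Let $\mu_1\ge\dots\ge\mu_k>0$ and $\epsilon=k-\|\mathcal N(Y)\|_F^2+\sum_jh(d_j/\mu_j)$. Then*
$$\omega(Y\Delta^{-1})^2+\omega(\mathcal N(Y))^2\lesssim\epsilon .$$

*Proof.* Define the strictly upper-triangular matrices
$$N_1=I-\Delta R^{-1},\qquad N_2=I-R^{-1}\Delta,\qquad Z=I-\Delta T^{-1}\Delta=N_1+N_2-N_1N_2 .$$
We first show that each has squared Frobenius norm $\lesssim\epsilon$. For $N_1$ this is Lemma 2(iii).

Let $x$ be the $j$th column of $(T+s)^{-1}$. Then $x_j=1/(d_j+s)$, and (3) gives $x^\top(\Delta^2+2s)x\le2x_j$. Hence $\|\Delta x\|\le\sqrt2\,r_j/(d_j+s)$. By (4), the columns of $\Delta R^{-1}$ have norm at most $\sqrt2$, so those of $N_1$ have norm at most $1$. The same argument for $T^\top$ shows that the rows of $N_2$ have norm at most $1$.

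At most $\epsilon/h(1/2)$ rows $i$ have $d_i<\mu_i/2$. In every other row, for $j>i$,
$$(N_2)_{ij}^2=\frac{d_j}{d_i}(N_1)_{ij}^2\le\frac{2d_j}{\mu_j}(N_1)_{ij}^2\le4\big(1+h(d_j/\mu_j)\big)(N_1)_{ij}^2 .$$
Summing, and using these row and column bounds, gives $\|N_2\|_F^2\lesssim\epsilon$.

Put $V=YT^{-1}\Delta$. By (3), $V^\top V=I-Z^\top Z$, so $V$ and $Z$ are contractions. Let $P$ project onto the left singular vectors of $N_1$ whose singular values exceed $1$. Then
$$\|PZ\|_F^2\le\operatorname{rank}P\le\|N_1\|_F^2,\qquad \|(I-P)Z\|_F\le\|N_1\|_F+2\|N_2\|_F .$$
Thus $\|Z\|_F^2\lesssim\epsilon$.

Finally, $V=X(I-Z')$ both for $(X,Z')=(Y\Delta^{-1},Z)$ and for $(X,Z')=(\mathcal N(Y),N_2)$. Horn's inequality for decreasingly ordered singular values states that $\sum_i s_i(AB)^p\le\sum_i s_i(A)^ps_i(B)^p$ for $p>0$ [10, Theorem 3.3.14]. Together with Young's inequality it gives
$$k-\|Z\|_F^2=\sum_is_i(V)^2\le\sum_is_i(V)^{2/3}\le\tfrac23\|X\|_*+\tfrac13\big(k+\|Z'\|_F^2\big).$$
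So $k-\|X\|_*\lesssim\epsilon$, and (2) applies. ∎

We now turn to the iteration. Since $\mathcal N(OY)=O\mathcal N(Y)$ whenever $O^\top O=I$, the sequence $J^tW(t)$ obeys (1) with $|C|$ in place of $C$. After a change of basis we may therefore assume that $C=\operatorname{diag}(\sigma_1,\dots,\sigma_m)$. Multiplying $C$ by a positive scalar does not change the iterates.

By triangularity, the first $k$ columns $W_k(t)$ of $W(t)$ obey (1) on their own. Write $w_j(t)$ for the $j$th column, $r_j(t)=\|Cw_j(t)\|$ and $d_j(t)=r_j(t)^2$. The leading $k\times k$ minor $\pi_k(t)$ of $W(t)$ satisfies
$$\pi_k(t+1)=\pi_k(t)\prod_{j\le k}\frac{\sigma_j}{r_j(t)}.\tag{5}$$
If $\eta>0$, these minors never vanish, so the iteration is always defined.

Let $W(t)=Q_tS_t$ be the QR factorization with positive diagonal. Then $Q_t$ is also the orthonormal factor of $C^tW(0)$, that is, the orthogonal iteration. Let $P_k$ project onto the first $k$ coordinates, and put
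$$\phi_k(t)=\sum_{j\le k<i}(Q_t)_{ij}^2,\qquad \psi(t)=\sum_{k<n}\phi_k(t)\log\frac{\sigma_k}{\sigma_{k+1}},\qquad \zeta_t=\|CQ_t-Q_t\Sigma\|_F .$$
We need the following version of the standard estimates for $Q_t$ (compare [3, 4]).

**Lemma 4.** *For $t\ge1$, $\psi(t)\le n\ell/t$ and $\zeta_t\le\sigma_1\min\{\sqrt n\,\ell/t,\ 2n\theta^t/\eta\}$.*

*Proof.* The range of $W_k(t)$ is the graph of $C_{>k}^tF_kC_{\le k}^{-t}$ over the first $k$ coordinates. Here subscripts on $C$ denote diagonal blocks, and $F_k$ depends only on $W(0)$ and satisfies $\|F_k\|_2^2\le n/\eta^2$. The $j$th column $q$ of $Q_t$ lies in the $j$th graph and is orthogonal to the $(j-1)$st. Hence
$$q_{>j}=C_{>j}^tF_jC_{\le j}^{-t}q_{\le j},\qquad q_{<j}=-C_{<j}^{-t}F_{j-1}^\top C_{\ge j}^tq_{\ge j}.$$
Coordinates with $\sigma_i=0$ vanish and may be omitted. With $\gamma_{ij}=|\log(\sigma_i/\sigma_j)|$, these identities give
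$$\sum_iq_i^2e^{2t\gamma_{ij}}\le3n/\eta^2.\tag{6}$$
Jensen's inequality for the convex function $x\mapsto\cosh(2t\sqrt x)$ yields $\sum_iq_i^2\gamma_{ij}^2\le\ell^2/t^2$.

Now $\psi(t)\le\sum_{i,j}(Q_t)_{ij}^2\gamma_{ij}$ and $|\sigma_i-\sigma_j|\le\sigma_1\gamma_{ij}$, which give the two bounds of order $1/t$. The remaining bound follows from (6), because $e^{-\gamma_{ij}}\le\theta$ whenever $j\le n$ and $\sigma_i\ne\sigma_j$. ∎

It remains to control $S_t$. This is the main estimate of the paper.

**Lemma 5.** *There is an absolute constant $a_0$ such that, for every integer $t_*\ge1$,*
$$\sum_{t=1}^{t_*}\omega(W(t))^2\lesssim\kappa^{a_0}n\ell\log(t_*+1).$$

*Proof.* Sums over $t$ run from $1$ to $t_*$ unless indicated. Define
$$\delta_j(t)=1-\|w_j(t)\|^2+h(d_j(t)/\mu_j),\qquad D_k(t)=\sum_{j\le k}\delta_j(t),\qquad \mathcal E_k=\sum_tD_k(t),$$
and $\Phi_k=\sum_t\phi_k(t)$, $\Psi=\sum_t\psi(t)$. By Lemma 2(i), $\|w_j(t)\|\le1$ for $t\ge 1$, so $\delta_j(t)\ge0$. Lemma 3, together with (2) at $t=1$, gives
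$$\sum_t\omega(W_k(t))^2\lesssim n+\mathcal E_k.\tag{7}$$

Let $\nu\ge2$ be an absolute constant to be chosen at the end. No implied constant below depends on $\nu$. Choose $p\le n$ maximizing $\mu_p^{6\nu}\mathcal E_p$, rescale $C$ so that $\mu_p=1$, and consider only the first $p$ columns. Writing $\mathcal E=\mathcal E_p$, we have
$$\mathcal E_k\le\mu_k^{-6\nu}\mathcal E\qquad(k\le n).\tag{8}$$
We shall bound $\mathcal E$ by the mass of $W(t)$ above the diagonal. That mass contracts up to errors caused by earlier columns, and (8) lets us absorb those errors.

*Step 1: reduction to the entries above the diagonal.* Put
$$b_j(t)=\sum_{i<j}(\mu_i-\mu_j)W_{ij}(t)^2,\qquad b(t)=\sum_{j\le p}b_j(t),\qquad \mathcal B=\sum_tb(t).$$
Since $\mu_j\ge1$ for $j\le p$,
$$\delta_j=d_j/\mu_j-\|w_j\|^2-\log(d_j/\mu_j)\le b_j-\log(d_j/\mu_j).$$
The logarithms telescope by (5). Hadamard's inequality gives $|\pi_p(t_*+1)|\le1$, and (5) gives $|\pi_p(1)|\ge(\eta/\kappa)^p$. Hence
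$$\mathcal E\le\mathcal B+L,\qquad L=2n\log(\kappa/\eta).\tag{9}$$

For $1\le\tau<\mu_1$, let $k(\tau)$ be the number of indices $i$ with $\mu_i>\tau$, so that $1\le k(\tau)<p$. Put
$$\mathcal H(\tau)=\sum_t\ \sum_{i\le k(\tau)<j\le p}\frac{r_j(t)}{r_j(t)+\sigma_i}W_{ij}(t)^2,\qquad \mathcal I=\int_1^{\mu_1}\sqrt\tau\,\mathcal H(\tau)\,d\tau .$$
If $d_j<1/4$, then $b_j\le d_j\le h(1/4)/2\le\delta_j/2$. Otherwise $r_j/(r_j+\sigma_i)\ge1/(3\sigma_i)$ for $i<j$, and so
$$\mu_i-\mu_j\le\frac{3r_j}{r_j+\sigma_i}(\sigma_i^3-\sigma_j^3)=\frac92\,\frac{r_j}{r_j+\sigma_i}\int_{\mu_j}^{\mu_i}\sqrt\tau\,d\tau .$$
Thus $\mathcal B\le\frac12\mathcal E+\frac92\mathcal I$. Combining this with (9),
$$\mathcal G:=\mathcal E+\mathcal B\le3L+18\,\mathcal I.\tag{10}$$
In Steps 2–4 we fix $\tau$ and $k=k(\tau)$ and bound $\mathcal H(\tau)$.

*Step 2: the first $k$ columns act almost like eigenvectors.* We begin with an observation. Suppose that $O$ has orthonormal columns, and that the first $l$ columns of a matrix $X$ of the same size span the range of $W_l(t)$. If $O_l$ consists of the first $l$ columns of $O$, then
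$$\|O_lO_l^\top-P_l\|_F\le\sqrt2\big(\|O-X\|_F+\sqrt{\phi_l(t)}\big).\tag{11}$$
To see this, compare both projectors with the projector onto the range of $W_l(t)$, and use $\|P-P'\|_F=\sqrt2\|(I-P)P'\|_F$ for orthogonal projectors of equal rank.

Fix $t<t_*$. Let $\Pi(s)=\Pi_k(s)$ be the product in Lemma 2 for $Y=CW_k(t)$. Put $f_s(x)=x/(x+s)$ and
$$\Pi^*(s)=I-\sum_{j\le k}f_s(\mu_j)u_ju_j^\top,\qquad G_s=\Pi(s)-\Pi^*(s),\qquad g(t)=\sup_{s>0}\|G_s\|_F .$$
Note that $\|G_s\|_2\le2$.

By Lemma 3 there is an orthonormal $O=[o_1\cdots o_k]$ with $\|O-Y\Delta^{-1}\|_F^2\lesssim D_k(t)+D_k(t+1)$. Apply Lemma 1 to $v_j=\sqrt{f_s(d_j)}\,y_j/r_j$ and $v_j'=\sqrt{f_s(\mu_j)}\,o_j$. The ratio $f_s(d_j)/f_s(\mu_j)$ lies between $1$ and $d_j/\mu_j$, so
$$\big(\sqrt{f_s(d_j)}-\sqrt{f_s(\mu_j)}\big)^2\le h(d_j/\mu_j).$$
Therefore $\Pi'=I-\sum_jf_s(\mu_j)o_jo_j^\top$ satisfies $\|\Pi(s)-\Pi'\|_F^2\lesssim D_k(t)+D_k(t+1)$.

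Summation by parts gives
$$\Pi^*(s)-\Pi'=f_s(\mu_k)(O_kO_k^\top-P_k)+\sum_{l<k}\big(f_s(\mu_l)-f_s(\mu_{l+1})\big)(O_lO_l^\top-P_l).$$
The coefficients are nonnegative with sum at most $1$, and $f_s(\mu_l)-f_s(\mu_{l+1})\le\log(\sigma_l/\sigma_{l+1})$. Use Cauchy–Schwarz, and (11) at time $t+1$ with $X=Y\Delta^{-1}$. We obtain
$$g(t)^2\lesssim D_k(t)+D_k(t+1)+\phi_k(t+1)+\psi(t+1).$$
Since $\mu_k>\tau$, (8) yields
$$\sum_{t<t_*}g(t)^2\lesssim\tau^{-6\nu}\mathcal E+\Phi_k+\Psi.\tag{12}$$

*Step 3: a perturbed contraction.* Let $W'(t)$ consist of columns $k+1,\dots,p$ of $W(t)$, and put $B(t)=P_kW'(t)$. Let $T',R'$ be the matrices $T,R$ for $Y'=CW'(t)$. By Lemma 2(i) and (4),
$$W'(t+1)=\frac1\pi\int_0^\infty\Pi(s)Y'(T'+s)^{-1}\frac{ds}{\sqrt s}.$$
Substituting $\Pi=\Pi^*+G_s$ and using (4) again gives $B(t+1)=\widetilde B(t)+E(t)$. For $i\le k$, row $i$ of $\widetilde B(t)$ is row $i$ of $B(t)$ multiplied by $\sigma_i(\sigma_i+R')^{-1}$, and its other rows are zero. The error is
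$$E(t)=\frac1\pi\int_0^\infty P_kG_sY'(T'+s)^{-1}\frac{ds}{\sqrt s}.$$
Put $M=2\tau^{2\nu}$ and $\omega_t=\omega(W_p(t))$. We estimate $E(t)$ in three parts.

First, a column with $d_j<e^{-M}$ has $\delta_j\ge M-1\ge M/2$, so there are at most $2D_p(t)/M$ such columns. Every column of $E(t)$ has norm at most $2$, by the formula in Lemma 2(i).

Second, on the remaining columns Lemma 2(i) bounds the Frobenius norm of $G_sY'(T'+s)^{-1}$ by $g(t)/\sqrt{s+e^{-M}}$. The range $s\le\tau M$ thus contributes at most
$$g(t)\int_0^{\tau M}\frac{ds}{\sqrt{s(s+e^{-M})}}\le g(t)\big(2+M+\log(\tau M)\big)\lesssim Mg(t).$$

Third, let $C_\tau=\operatorname{diag}(\min(\sigma_i,\sqrt\tau))$. For $i\le k<j$ we have $(\sigma_i-\sqrt\tau)^2\le\mu_i-\mu_j$, so $\|(C-C_\tau)W'(t)\|_F^2\le b(t)$. Also $W'(t)$ is within $\omega_t$ of an orthonormal matrix. Hence
$$\|G_sY'\|_F\le2\sqrt{b(t)}+\sqrt\tau\,\big(g(t)+2\omega_t\big).$$
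Since $\|(T'+s)^{-1}\|_2\le1/s$, the range $s>\tau M$ contributes $\lesssim(\sqrt{b(t)}+g(t)+\omega_t)/\sqrt M$.

Together the three parts give
$$\|E(t)\|_F^2\lesssim M^2g(t)^2+\frac{D_p(t)+b(t)+\omega_t^2}{M}.$$
By (7) and (12),
$$\sum_{t<t_*}\|E(t)\|_F^2\lesssim\tau^{-2\nu}(\mathcal G+n)+\tau^{4\nu}(\Phi_k+\Psi).\tag{13}$$

*Step 4: summing the contraction.* Let $O=[O_k\ O']$ be an orthonormal matrix nearest to $W_p(t)$. Since $P_kO'=(P_k-O_kO_k^\top)O'$, (11) gives $\|B(t)\|_F^2\lesssim\omega_t^2+\phi_k(t)$. Therefore
$$\sum_t\|B(t)\|_F^2\lesssim n+\mathcal E+\Phi_k.\tag{14}$$
Apply Lemma 2(ii) to each row of $B(t)$, defining $\widetilde B(t_*)$ by the same rule as before. This gives
$$\mathcal H(\tau)\le\sum_t\big(\|B(t)\|_F^2-\|\widetilde B(t)\|_F^2\big)\le n+2\sum_{t<t_*}\|B(t+1)\|_F\|E(t)\|_F .$$
Using $2xy\le\tau^{-\nu}x^2+\tau^\nu y^2$ with (13) and (14), we find
$$\mathcal H(\tau)\lesssim n+\tau^{-\nu}\mathcal G+\tau^{5\nu}(\Phi_{k(\tau)}+\Psi).$$

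*Step 5: absorbing the error.* By the definition of $\psi$, $\int_1^{\mu_1}\Phi_{k(\tau)}\,d\tau/\tau\le2\Psi$. Substituting the last estimate into (10) gives
$$\mathcal G\le\frac{c_0}{\nu-3/2}\,\mathcal G+c_0\,\mu_1^{6\nu}(L+n+\Psi),$$
where $c_0$ is absolute and independent of $\nu$. Choose $\nu=2c_0+2$. Since $\mathcal G$ is finite, it follows that $\mathcal G\le2c_0\mu_1^{6\nu}(L+n+\Psi)$. By (8),
$$\mathcal E_n\le2c_0\,\kappa^{12\nu}(L+n+\Psi).$$
Finally, $L\lesssim\kappa n\ell$, and $\Psi\lesssim n\ell\log(t_*+1)$ by Lemma 4. The lemma follows from (7), with $a_0=12\nu+1$. ∎

*Proof of Theorem 1.* Rescale $C$ so that $\sigma_n=1$, and put $\xi_t=\|S_t-I\|_F=\|W(t)-Q_t\|_F$.

*Triangular factors.* If $\omega(X)\le1/12$, the triangular QR factor $S$ of $X$ satisfies
$$\|S-I\|_F\le3\,\omega(X).\tag{15}$$
Indeed, $\epsilon=\|X^\top X-I\|_F\le3\omega(X)\le1/4$. Follow the Cholesky factor $I+E$ along the segment from $I$ to $X^\top X$. Since $E$ is triangular, $x=\|E\|_F$ satisfies $\sqrt2x\le\|E+E^\top\|_F\le\epsilon+x^2$. This excludes $x=0.4$, so by continuity $x<0.4$, and hence $x\le\epsilon$.

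Write $CQ_t=Q_{t+1}A_t$ with $A_t$ upper triangular, so that $S_{t+1}=\mathcal N(A_tS_t)$. If $\zeta_t\le1/12$, applying (15) to $CQ_t\Sigma^{-1}$ gives
$$\|\Sigma^{-1}A_t-I\|_F\le3\kappa\zeta_t,\qquad \|Q_{t+1}-Q_t\|_F\le4\zeta_t.\tag{16}$$

*Local contraction.* Let $E$ be complex and upper triangular, with $\|E\|_F\le1/(6\kappa^2)$. For $Y=\Sigma(I+E)$, with transposes taken without conjugation, we have $\|T-\Sigma^2\|_F\le1/2$. The resolvent identity and (4) give $\|T^{-1/2}-\Sigma^{-1}\|_F\le1$. Thus the map $E\mapsto\mathcal N(\Sigma(I+E))-I$ is holomorphic on this ball and bounded there by $2\kappa$.

To first order, $R-\Sigma$ has entries $\mu_iE_{ij}/(\sigma_i+\sigma_j)$ for $i<j$, and $\sigma_jE_{jj}$ on the diagonal. The derivative of the map at $0$ is therefore
$$E_{ij}\mapsto\frac{\sigma_i}{\sigma_i+\sigma_j}E_{ij}\quad(i<j),\qquad E_{jj}\mapsto0.\tag{17}$$
It has norm $\beta$. By Cauchy's estimates, the remainder is at most $144\kappa^5\|E\|_F^2$ on the ball of half the radius.

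Put $\epsilon_0=10^{-3}\kappa^{-6}$, $\bar\beta=(1+\beta)/2\le1-1/(4\kappa)$ and $x_t=\xi_t+6\kappa\zeta_t$. If $x_t\le\epsilon_0$, then $E=\Sigma^{-1}A_tS_t-I$ has norm at most $x_t$ by (16), and so
$$\xi_{t+1}\le(\beta+144\kappa^5x_t)\,x_t\le\bar\beta\,(\xi_t+6\kappa\zeta_t).\tag{18}$$

*Parts (a) and (b).* Let $t_1=\lceil c_1\kappa^{a_0+13}n\ell^2\rceil$, with $c_1$ a large absolute constant. Note that $\log(2t_1+1)\lesssim\kappa\ell\log c_1$. By Lemma 5, some $t\in[t_1,2t_1]$ has $\omega(W(t))\le\epsilon_0/6$, and then $\xi_t\le\epsilon_0/2$ by (15).

By Lemma 4, $6\kappa\zeta_t\le\epsilon_0/(8\kappa)$ for all $t\ge t_1$. Hence (18) preserves the inequality $\xi_t\le\epsilon_0/2$, and (18) holds for all $t\ge2t_1$. For $t\ge u\ge2t_1$ we obtain
$$\xi_t\le\bar\beta^{\,t-u}+6\kappa\sum_{v=u}^{t-1}\bar\beta^{\,t-v}\zeta_v.\tag{19}$$

Take $a=a_0+13$, and take $c$ large enough that $t_0\ge4t_1$ and that $c$ dominates the implied constants below. With $u=\lceil t/2\rceil$, (19) and Lemma 4 give $\xi_t\lesssim\kappa^3\sqrt n\,\ell/t$. This proves (a), because
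$$\|W^\top W-I\|_F\le3\xi_t,\qquad \|CW-W\Sigma\|_F\le\zeta_t+2\kappa\xi_t .$$

By (16) and the geometric bound in Lemma 4, $Q_t$ has a limit $W_*$, and for $t\ge t_1$,
$$\|Q_t-W_*\|_F\lesssim\frac{\kappa n\,\theta^t}{\eta(1-\theta)}.$$
The limit is orthonormal and satisfies $CW_*=W_*\Sigma$. Inserting the same geometric bound in (19), with $u=2t_1$, gives the inequality in (b). Since $x_t\to0$, the factor $\beta+144\kappa^5x_t$ in (18) tends to $\beta$. Thus $\limsup\xi_t^{1/t}\le\max(\beta,\theta)$, which completes (b).

*Part (c).* The $n$ leading eigenvalues are now simple, so $W_*=U_1\mathring I$. If $\eta=0$, then by (5) some leading minor is zero for as long as the iteration is defined. This excludes such a limit.

It remains to bound the rate from below. Since $\mathcal N(Y\mathring I)=\mathcal N(Y)\mathring I$, it suffices to consider the open set $\Omega$ of starts whose leading minors are all positive. This set is connected, as the LU factorization shows. It is invariant by (5), and on it $W_*=U_1$.

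Suppose first that $\theta\ge\beta$, and choose $k\le n$ with $\theta=\sigma_{k+1}/\sigma_k$. The graph matrix in the proof of Lemma 4 has the entry $\theta^t(F_k)_{1k}$, and it is $O(\|W(t)-U_1\|_F)$. Since $(F_k)_{1k}\ne0$ almost everywhere, the rate is almost everywhere equal to $\theta$.

Suppose next that $\theta<\beta$. The map $\mathcal F(W)=\mathcal N(CW)$ is real analytic on $\Omega$ and holomorphic near $U_1$. Its derivative $\mathcal J$ at $U_1$ acts on upper-triangular perturbations by (17). Modulo these, it multiplies the entry $(i,j)$, $i>j$, by $\sigma_i/\sigma_j\le\theta$. Thus $\beta$ is a simple and strictly dominant eigenvalue, and the powers $(\mathcal J/\beta)^t$ converge.

Choose $\beta_1\in(\beta,\sqrt\beta)$. Uniformly on a small complex neighborhood of $U_1$, the errors $X_t=\mathcal F^t(W)-U_1$ are $O(\beta_1^t)$. Hence
$$\beta^{-t}X_t=(\mathcal J/\beta)^tX_0+\sum_{u<t}(\mathcal J/\beta)^{t-1-u}\beta^{-u-1}(X_{u+1}-\mathcal JX_u)$$
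converges uniformly there, because $X_{u+1}-\mathcal JX_u=O(\beta_1^{2u})$. Its limit $\Gamma(W)$ is holomorphic. Every orbit in $\Omega$ enters this neighborhood, so the relation $\Gamma=\beta^{-t}\,\Gamma\circ\mathcal F^t$ shows that the limit exists and is real analytic on all of $\Omega$.

Consider the start $[u_1\cdots u_{n-1},\ u_n+u_1]\in\Omega$. Its first $n-1$ columns stay fixed. By Lemma 2(i) and (4),
$$W_{1n}(t+1)=\frac{\sigma_1}{\sigma_1+r_n(t)}W_{1n}(t).\tag{20}$$
By (b), $r_n(t)\to\sigma_n$ geometrically, so $\beta^{-t}W_{1n}(t)$ has a nonzero limit. Therefore $\Gamma$ is not identically zero on the connected set $\Omega$, and its zero set has measure zero. Outside that set the rate is exactly $\beta$. ∎

## 4 Numerical Examples

The two examples below, both evaluated from the formulas above, show that either term in $\rho$ can dominate.

The first experiment of [2] has $n=3$ and eigenvalues $2.48,\,-2.18,\,1.20,\,-0.50,\,0.34$. Here $\theta=2.18/2.48\approx0.879$ and $\beta=2.48/3.68\approx0.674$. For almost every start the rate is $\theta$, the same as for the orthogonal iteration, and the second column alternates in sign.

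For the second example, take $C=\operatorname{diag}(\kappa,1,0)$ with $\kappa\ge2$, and $W(0)=[u_1,\ u_1+u_2]$. The second column $(x,y,0)^\top$ evolves by
$$x\mapsto\frac{\kappa x}{\kappa+r},\qquad y\mapsto\frac yr,\qquad r=\sqrt{\kappa^2x^2+y^2}.$$
Its rate is $\kappa/(\kappa+1)$, although $\theta=1/\kappa$. A wider gap therefore slows the iteration down.

The transient also grows with $\kappa$. As long as $y\le x$, we have $\kappa x\le r\le2\kappa x$, so $1/x(t)\le1+2t$. The ratio $y/x$ is then multiplied at step $t$ by $1/r+1/\kappa\le(2+2t)/\kappa$. Hence the angle between the two columns stays at most $45^\circ$ for all $t\le\kappa/2$, while $\eta$ does not depend on $\kappa$. Any bound on the time needed to reach near-orthonormality must therefore grow at least linearly in $\kappa$.

## 5 Discussions

Theorem 1 turns the fixed point description in [2] into a global and quantitative convergence result. For a covariance matrix and a Gaussian start, with probability at least $1-\delta$, the orthogonality error and the relative eigenvector residual are at most $\varepsilon$ after
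$$O\Big(\kappa^an\log^2\frac m\delta+\frac{\kappa^3\sqrt n}{\varepsilon}\log\frac m\delta\Big)$$
steps, whatever the gaps. For distinct moduli, the number of steps needed to reach eigenvector error $\varepsilon$ is almost surely asymptotic to $\log(1/\varepsilon)/\log(1/\rho)$ as $\varepsilon\to0$. The triangular normalizer thus matches the rate of a full QR factorization precisely when $\beta\le\theta$.

The results assume exact arithmetic. The exponent $a$ produced by the proof is large, and we have not optimized it. Section 4 shows that some power of $\kappa$ is necessary. We do not know the optimal power, or whether the factor $n$ in $t_0$ can be reduced.

## References

1. Hua, Y., Xiang, Y., Chen, T., Abed-Meraim, K., Miao, Y.: A new look at the power method for fast subspace tracking. Digital Signal Processing **9** (1999) 297–314
2. Choi, S.: On variations of power iteration. In: Proc. ICANN 2005. Lecture Notes in Computer Science **3697**, Springer (2005)
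3. Musco, C., Musco, C.: Randomized block Krylov methods for stronger and faster approximate singular value decomposition. arXiv:1504.05477 (2015)
4. Zhao, M.: Element-wise convergence behavior of subspace iteration. arXiv:2609.21540 (2026)
5. Gao, W., Li, Y., Lu, B.: Global convergence of triangularized orthogonalization-free method. arXiv:2110.06212 (2021)
6. Liao, F., Su, W., Kyrillidis, A.: Provable model-parallel distributed principal component analysis with parallel deflation. arXiv:2502.17615 (2025)
7. Kwapień, S., Mycielski, J.: On the Kaczmarz algorithm of approximation in infinite-dimensional spaces. Studia Mathematica **148** (2001) 75–86
8. Szwarc, R.: Kaczmarz algorithm in Hilbert space and tight frames. arXiv:math/0509236 (2005)
9. Bedrani, Y., Kittaneh, F., Sababheh, M.: From positive to accretive matrices. arXiv:2002.11090 (2020)
10. Horn, R.A., Johnson, C.R.: Topics in Matrix Analysis. Cambridge University Press (1991)
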